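# Rock, Paper, Scissors, ... Dud

Claude

*Autonomous unpublished manuscript*

### How Little Dynamite Can Be Worth in Cyclic Competitions

## Abstract

We ask how little a powerful new move can be worth to the one player who holds it. Lohn showed that in a large one-to-one expansion of Rock-Paper-Scissors, a Dynamite move that fails to defeat $k-1$ consecutive moves is worth about $2/k^2$. He left the many-to-many expansions unsolved. We treat all cyclic many-to-many games (circulant tournaments), with Dynamite that loses to exactly one move, draws against $k-2$, and defeats the remaining two or more. We prove that its value is at least $k^{-Ck^2}$ however large the game is, and at least $k^{-Ck}$ if the undefeated moves are consecutive. For large $k$ we construct cyclic games in which Dynamite with consecutive undefeated moves is worth at most $\exp(-ck/\log k)$. The worst case for consecutive moves is therefore $\exp(-k^{1+o(1)})$. If the game is only required to be balanced, there is no positive lower bound in terms of $k$, even for $k=3$.

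## 1 Introduction

A child who brings Dynamite to Rock-Paper-Scissors expects to start winning. Lohn [1] uses this situation to model a competitor who acquires a versatile technology, and finds that the reward is modest. In the three-move game, Dynamite that defeats two moves and loses to the third earns $1/9$ per round. In a large one-to-one game, where each move defeats one move and loses to one, Dynamite that fails to defeat $k-1$ consecutive moves earns about $2/k^2$. It is played with probability of order $k^{-3/2}$. For many-to-many games such as Rock-Paper-Scissors-Lizard-Spock, [1] gives an example but no general result.

The size of the game does not appear in the law $2/k^2$. Only the number of gaps in the technology's coverage matters. We ask whether a guarantee of this kind survives in many-to-many games, and how strong it can be.

The general estimates we know all depend on the number of moves $n$. Many-to-many games are the tournament games of Fisher and Ryan [2, 3] and of Laffond, Laslier and Le Breton [4], and we use their parity argument. Determinant estimates bound a positive value or equilibrium probability below by $n^{-O(n)}$. Probabilities that small do occur in general win-lose games [5].

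Our methods come from elsewhere. The lower bound is in the spirit of a theorem of Szegő and Helson, that a finitely valued sequence with a gap in its spectrum is periodic. Borichev, Sodin and Weiss [6] give an effective version. We need estimates for an approximate gap whose shape is chosen by the opponent, and we prove them directly. The construction uses the quadratically spaced filters of Güntürk's exponentially accurate one-bit quantization [7, 8]. Those filters produce infinite sequences, and closing such a sequence up on a circle is a known difficulty [9]. We handle it by making the quantizer reversible.

### 1.1 Summary of Results

Throughout, Dynamite loses to exactly one move, draws against $k-2$, and defeats all the others, of which there are at least two.

- Without draws ($k=2$), Dynamite is worth at least $1/9$ in every balanced game. This is attained at every odd size.
- With one draw ($k=3$), a balanced game on $4j+1$ moves can hold its value to at most $3^{-j}$.
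- In cyclic games, that collapse is impossible.
  - If the undefeated moves form $b$ runs of consecutive moves, the value is at least $k^{-Cbk}$, whatever the size of the game.
  - In particular, it is always at least $k^{-Ck^2}$.
- For one run, this bound is sharp up to a factor $\log^2 k$ in the exponent.
  - For large $k$, some cyclic games hold both the value and the usage rate to at most $\exp(-ck/\log k)$.
  - For exactly the Dynamite of [1], whose one loss sits at the end of the run, some cyclic games hold the value to at most $\exp(-c\sqrt k)$.

The letters $c$ and $C$ denote positive absolute constants, and logarithms are natural.

## 2 Dynamite in Many-to-Many Competitions

### 2.1 Balanced and Cyclic Games

A *many-to-many game* has an antisymmetric payoff matrix with entries $\pm1$ off the diagonal. It is *balanced* if each move defeats exactly half of the other moves, so that $n$ is odd.

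The game is *cyclic* if its moves are the residues in $\mathbb Z_n$ and playing $x$ against $y$ pays $f(x-y)$, where
$$f(0)=0,\qquad f(-x)=-f(x),\qquad f(x)=\pm1\ \text{ for } x\ne0 .$$
Cyclic games are balanced. They also share a property of the games in [1]: until Dynamite arrives, all moves are interchangeable.

The *alternating game* has $f(x)=(-1)^{x+1}$ for $1\le x<n$. It is Rock-Paper-Scissors when $n=3$ and Rock-Paper-Scissors-Lizard-Spock when $n=5$.

### 2.2 Dynamite and Its Value

One player, the holder, receives an extra move with the following payoffs.

| Opponent's move | the counter $a$ | a move in $D$ | a move in $W$ |
|---|---|---|---|
| Number of such moves | $1$ | $k-2$ | $n-k+1\ge2$ |
| Dynamite's payoff | $-1$ | $0$ | $+1$ |

The undefeated set is $K=D\cup\{a\}$. We write $v$ for the value of the enlarged game to the holder, and $p_d$ for the probability of Dynamite in an optimal strategy.

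In a balanced game, ordinary moves earn nothing against a uniform opponent. Hence
$$0\le v\le p_d . \tag{1}$$

## 3 The Price of One Draw

### 3.1 Dynamite Without Draws

The holder's three-move strategy from [1] extends to every balanced game.

**Proposition 1.** *In a balanced game, every optimal strategy $q$ of the opponent satisfies*
$$v\ge \tfrac19-\tfrac13\,q(D). \tag{2}$$
*In particular $v\ge1/9$ when $k=2$, with equality in every alternating game.*

*Proof.* Let $U$ be the set of moves that defeat $a$. The game restricted to $U$ is symmetric, so some mixture on $U$ earns at least $0$ against every move in $U$. The holder plays this mixture with probability $4/9$, plays $a$ with probability $2/9$, and plays Dynamite with probability $3/9$.

Against $a$, this earns $4/9-3/9=1/9$. The ordinary moves contribute at least $-2/9$ against a move in $U$, and at least $2/9-4/9=-2/9$ against a move that $a$ defeats. So the holder earns at least $1/9$ against $W$ and at least $1/9-1/3$ against $D$. This gives (2).

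In the alternating game take $a=0$, and let $\delta_x$ denote the unit mass at $x$. Against $q=(4\delta_0+2\delta_1+3\delta_{-1})/9$, Dynamite earns $1/9$. The ordinary moves earn
$$f*q=(2\delta_1+\delta_0-3\delta_{-1}-f)/9\le 1/9. \qquad\square$$

### 3.2 Dynamite With One Draw

Turning a single win into a draw can remove almost all of this value.

**Proposition 2.** *For each $j\ge1$ there is a balanced game on $4j+1$ moves, and a Dynamite with $k=3$, such that $v\le3^{-j}$.*

*Proof.* Start with any balanced game on $2j+1$ moves. Give one move weight $1$ and the others weight $0$. Every move earns at most $1$ against these weights.

We add $j$ pairs of moves. Before the $i$th addition there are $2j+2i-1$ moves, of which $2i-1\le j+i$ have positive weight. Choose a set $U$ of $j+i$ moves containing all of those. Add moves $x$ and $y$ such that:

- $x$ defeats $y$;
- $y$ defeats each move of $U$, and each move of $U$ defeats $x$;
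- $x$ defeats each old move outside $U$, and each such move defeats $y$.

The game stays balanced. Give each of $x$ and $y$ the previous total weight. The earnings of the old moves do not change, and $x$ and $y$ earn $0$.

At the end the total weight is $3^j$, and each move of the last pair carries a third of it. Let Dynamite lose to one of these two and draw against the other. Against the normalized weights, Dynamite earns $0$ and every other move earns at most $3^{-j}$. $\square$

## 4 A Floor Under Dynamite's Value

Symmetry rules out the behavior in Proposition 2.

**Theorem 3.** *There is an absolute constant $C$ with the following property. In any cyclic game, let Dynamite be as in Section 2.2, and let $K$ be a union of $b$ runs of consecutive moves. Then*
$$v\ge k^{-Cbk}.$$
*Since one can always take $b\le k-1$, every such Dynamite has $v\ge k^{-Ck^2}$.*

The proof is in Appendix A. By (2), an opponent who nearly neutralizes Dynamite must put substantial weight on the few draws. A strategy that concentrated can be nearly safe against all ordinary moves only if $f$ is nearly invisible on a definite fraction of frequencies. The pigeonhole principle then produces a nontrivial integer relation among the translates of $f$, and parity forbids such a relation.

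## 5 Damp Dynamite

### 5.1 Exponentially Small Value and Usage

The floor is far below $2/k^2$, but it cannot be raised by much.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$, each of the following occurs in cyclic games of infinitely many sizes $n$.*

*(a) The set $K$ is a single run, the counter is in its interior, and every optimal strategy of the holder satisfies $v\le p_d\le\exp(-ck/\log k)$.*

*(b) The set $K$ is a single run, the counter is its first move as in [1], and $v\le\exp(-c\sqrt k)$.*

The proof is in Appendix B. The opponent plays a smooth bump that lies almost entirely on $K$. The game is built so that the wins and losses of every ordinary move cancel against this bump with exponential accuracy.

Theorems 3 and 4, together with (1), determine the worst case for one run.

**Corollary 5.** *Let $V(k)$ be the infimum of $v$ over cyclic games of all sizes and all Dynamites as in Section 2.2 for which $K$ is a single run. For large $k$,*
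$$\exp(-Ck\log k)\le V(k)\le\exp(-ck/\log k).$$
*Thus $V(k)=\exp(-k^{1+o(1)})$. The same bounds hold for the infimum of the usage rate $p_d$.*

### 5.2 What Remains

We do not determine the exponent when $K$ is arbitrary, where it lies between $k/\log k$ and $k^2\log k$ up to constants. Nor do we determine it when the counter must end the run, where it lies between $\sqrt k$ and $k\log k$. The construction has poor constants and gives no bound on the smallest $n$ that works.

Raising the one-run floor to $k^{-o(k)}$ would have a consequence in number theory. Take $n=k+1$, $W=\{0,1\}$ and $a=2$, and let
$$q(y)=\frac{1-\cos(\pi(2y-1)/n)}{n}.$$
Then $q(2)\ge q(0)+q(1)$, so Dynamite earns at most $0$. Therefore
$$v\le\frac1n\Big|\sum_x f(x)e^{2\pi i x/n}\Big|.$$
Such a floor would bound all these signed sums of roots of unity below by $n^{-o(n)}$. The general lower bounds that we know for such sums have the form $n^{-O(n)}$; see [10].

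## 6 Conclusions

Counting the gaps in a new move's coverage does guarantee some value in a cyclic competition, however many moves there are. The guarantee relies on more than balance, since in a merely balanced competition one draw can leave the new move almost worthless.

The guarantee is also much weaker than the one-to-one model suggests. With consecutive gaps, the worst-case value and usage fall nearly exponentially in the number of gaps. An estimate of what a new capability is worth therefore has to account for how the existing options interact with one another.

## Appendix A: The Floor in Cyclic Competitions

This appendix proves Theorem 3. Products and powers of functions on $\mathbb Z_n$ denote convolutions, and norms use counting measure. Put $\tilde g(x)=g(-x)$ and $\hat g(\xi)=\sum_x g(x)e^{-2\pi i x\xi/n}$. The average of $\hat g$ is $g(0)$, and the average of $|\hat g|^2$ is $\|g\|_2^2$. Also $\|fg\|_\infty\le\|g\|_1$.

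### A.1 Parity and Small Games

We first recall the parity argument of [2, 4]:
$$\|fP\|_\infty\ge1\quad\text{for every nonconstant integer-valued }P. \tag{3}$$
Suppose instead that $fP=0$. Subtract a constant and divide by a common factor, so that $P(0)=0$ and some value of $P$ is odd. Modulo $2$ we have $(fP)(x)\equiv\sum_yP(y)-P(x)$. So all values of $P$ have the same parity, a contradiction. Since $f$ is integer-valued, it also follows that the only real solutions of $fg=0$ are constants.

Let $q$ be optimal for the opponent. Then
$$fq\le v\ \text{ everywhere},\qquad q(W)-q(a)\le v. \tag{4}$$
If $v=0$, then $fq=0$, because $fq$ sums to zero. So $q$ is uniform, which contradicts (4) since $|W|\ge2$. Hence $v>0$.

The pair $(q,v)$ can be taken to be a vertex of a linear program with $n+1$ variables and coefficients in $\{0,\pm1\}$. Cramer's rule then gives $v\ge1/(n+1)!$. This proves the theorem when $n<1600k$, and Proposition 1 proves it when $k=2$. We may therefore assume
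$$k\ge3,\qquad \gamma:=\frac1{100k},\qquad n\ge\frac{16}\gamma,\qquad v\le\gamma .$$

### A.2 What the Opponent's Strategy Reveals

Reflecting $fq\le v$ and using $\tilde f=-f$ gives $f\tilde q\ge-v$. Convolve the first inequality with $\tilde q$ and the second with $q$. This gives the two-sided bound
$$\|fq\tilde q\|_\infty\le v. \tag{5}$$

Write $q=\kappa+\rho$, where $\kappa$ is supported on $K$ and $\rho$ on $W$. Put $t=\|\rho\|_1$ and $S=|\hat\kappa|^2\in[0,1]$.

By (4), $t^2-q(a)^2\le v\le\gamma$. By (2), $q(D)\ge1/4$, so Cauchy–Schwarz gives $\sum_{y\in D}q(y)^2\ge1/(16k)\ge6\gamma$. The average of $S$ is therefore at least $t^2+5\gamma$. It follows that $t^2+5\gamma\le1$ and that
$$S\ge t^2+4\gamma\ \text{ on at least a fraction }\gamma\text{ of the frequencies.} \tag{6}$$

### A.3 A Filter That Nearly Annihilates the Game

Let $m=C_0k^4$, where $C_0\ge50$ is an integer to be fixed later. Put
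$$N=m/\gamma,\qquad \theta=\sqrt{t^2+\gamma}\le1,\qquad \ell=\lceil N\theta^2\rceil+m\le N(t^2+3\gamma).$$
Let $\psi(s)=\Pr(X\ge\ell)$, where $X$ is binomial with parameters $N$ and $s$. This is a polynomial in $s$ of degree at most $N$, and it is divisible by $s^m$.

For $0\le j\le m$, Markov's inequality applied to $X(X-1)\cdots(X-j+1)$ gives $\psi(s)\le(s/\theta^2)^j$. Since $\psi\le1$,
$$\psi(s)\le\psi(s)^{1/2}\le s^{j/2}\theta^{-j}\qquad(0\le s\le1). \tag{7}$$
If $s\ge t^2+4\gamma$, then $Ns-\ell\ge m$. Chebyshev's inequality then gives
$$\psi(s)\ge1-\frac{N}{4m^2}\ge\frac12. \tag{8}$$

For $0\le j\le m$, let $w_j$ be $\psi(\kappa\tilde\kappa)$ with $j$ factors of $\kappa$ removed from each term. This is a polynomial of degree at most $2N$ in $\kappa$ and $\tilde\kappa$. We have $\kappa w_{j+1}=w_j$, and (7) gives $|\hat w_j|\le\theta^{-j}$. Write $w=w_0$, so that $\tilde w=w$.

To control the supports, let $g_1,\dots,g_b$ be the first moves of the runs, and define
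$$B(T)=\Big\{x_0+\sum_{i=1}^bx_ig_i:\ x_0,\dots,x_b\in\mathbb Z\cap[-T,T]\Big\}\subseteq\mathbb Z_n .$$
Then $K\subseteq B(k)$. Put $R=4kN$ and $M=(5R^2)^{b+1}$, so that $|B(R(R+1))|\le M$. Each $w_j$ is supported in $B(R/2)$, and hence
$$\|w_j\|_1\le\sqrt M\,\|w_j\|_2\le\sqrt M\,\theta^{-j}.$$

Now define
$$u=\sum_{j=0}^{m-1}(-\rho)^jw_{j+1},\qquad z=(-\rho)^mw_m .$$
The product $qu=(\kappa+\rho)u$ telescopes to $w-z$. Since $\theta^2-t^2=\gamma$ and $t<\theta\le1$,
$$\|u\|_1\le\frac{\sqrt M}{\theta-t}\le\frac{2\sqrt M}{\gamma},\qquad \|z\|_1\le\sqrt M\,(t/\theta)^m\le\sqrt M\,e^{-\gamma m/2}.$$

Put $\Phi=w^2$. Expanding $(w-z)(w-\tilde z)$ gives $\Phi=q\tilde qu\tilde u+wz+w\tilde z-z\tilde z$. By (5),
$$\|f\Phi\|_\infty\le M\big(4v/\gamma^2+3e^{-\gamma m/2}\big). \tag{9}$$
The function $\Phi$ is supported in $B(R)$ and satisfies $0\le\hat\Phi\le1$. By (6) and (8), $\Phi(0)\ge\gamma/4$.

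### A.4 From the Filter to an Integer Relation

Since $b+1\le k\le\sqrt R$ and $R\ge10^4$, we have $2^R>M$. So for some $1\le i\le R$, the sets $B=B(iR)$ and $B'=B((i+1)R)$ satisfy $|B'|\le2|B|$. Also $|B'|\le M$ and $|B|\ge\min(n,2R+1)\ge16/\gamma$.

The symmetric matrix $(\Phi(x-y))_{x,y\in B}$ has eigenvalues in $[0,1]$ and trace at least $\gamma|B|/4$. So at least $\gamma|B|/8$ of its eigenvalues are at least $\gamma/8$. Intersect the span of the corresponding eigenvectors with the functions of sum zero. The resulting space has an orthonormal basis $h_1,\dots,h_p$ with
$$p\ge\gamma|B|/8-1\ge\gamma|B|/16 .$$
Every $h$ in this space satisfies $\|\Phi h\|_2\ge(\gamma/8)\|h\|_2$, and $\Phi h$ is supported in $B'$.

Let $Q=(2M)^{32/\gamma}$, and consider the functions $h=(8/\gamma)\sum_ic_ih_i$ with integers $0\le c_i\le Q$. There are more than $(2M)^{|B'|}$ of them. Cut $(\mathbb R/\mathbb Z)^{B'}$ into cubes of side $1/(2M)$. Two of the functions $\Phi h$ fall in the same cube. Subtracting them gives a function $h$ and an integer-valued $P$ with
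$$\|\Phi h-P\|_1\le\tfrac12,\qquad\|\Phi h\|_2\ge1,\qquad\|h\|_1\le8MQ/\gamma .$$

The first two inequalities show that $P\neq0$. Since $\Phi h$ sums to zero, so does $P$. Thus $P$ is nonconstant, and (3) gives
$$1\le\|fP\|_\infty\le\tfrac12+\|f\Phi\|_\infty\|h\|_1 .$$
Combining this with (9),
$$4v/\gamma^2+3e^{-\gamma m/2}\ \ge\ \frac{\gamma}{16M^2Q}\ \ge\ \exp\big(-C_1bk\log(km)\big),$$
where $C_1$ is absolute and does not depend on $C_0$.

Finally, $\gamma m/2=C_0k^3/200$, while $bk\log(km)\le k^3(\log C_0+5)$. Fix $C_0$ large enough that $3e^{-\gamma m/2}$ is at most half of the right side. Then $v\ge k^{-Cbk}$. $\square$

## Appendix B: Building a Competition That Neutralizes Dynamite

This appendix proves Theorem 4. Auxiliary symbols from Appendix A are reused with new meanings. Let $r\ge2$ be an integer, and put
$$\sigma=70000,\qquad L=10^4r^2,\qquad\varepsilon=e^{-r}.$$
We build a finite sequence of signs that is within $\varepsilon$ of a sum of short pieces. Each piece nearly cancels against smooth functions.

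### B.1 The Pieces

Let $\lambda_0,\dots,\lambda_{r-1}$ be the Lagrange polynomials for the nodes $0^2,1^2,\dots,(r-1)^2$. For $j\ge1$, the denominator of $\lambda_j$ has absolute value
$$\tfrac12(r-1-j)!\,(r-1+j)!\ \ge\ \tfrac12(r-1)!^2 .$$
We also have $\prod_{i\ge1}(1+i^{-2})<4$ and $\sum_j\lambda_j=1$. So for $|s|\le1$,
$$|\lambda_j(s)|\le\frac{8|s|}{j^2}\ \ (j\ge1),\qquad|\lambda_0(s)-1|\le14|s|,\qquad\prod_{j=0}^{r-1}|s-j^2|\le4(r-1)!^2. \tag{10}$$

Split $\mathbb Z$ into blocks $\{7i,\dots,7i+6\}$. Call the first three positions of a block *soft*. The other four form its *first pair* and its *second pair*.

A *piece* is specified by a source block, one of that block's pairs, a direction $\eta=\pm1$ (forward or backward), and an argument $w\in[-1,1)^3$. We describe it for source block $0$; the others are translates.

1. Put $w$ on the soft positions of block $0$.
2. On the chosen pair put $(-1,-1)$ if $\sum w>1$, put $(1,1)$ if $\sum w<-1$, and put $(1,-1)$ otherwise. The five entries now have sum $\mu\in[-1,1]$, and $\mu=0$ if $w=0$.
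3. Put $-\mu/3$ on each soft position of block $\eta$. The resulting function $p$ has sum zero and $\|p\|_1\le6$.
4. Let $y_j=\eta(7+\sigma j^2)$ and $s_x=(\eta x-7)/\sigma$. The piece is
$$\Pi=p-\sum_{j=0}^{r-1}c_j\delta_{y_j},\qquad c_j=\sum_xp(x)\lambda_j(s_x).$$

Each $y_j$ is a soft position outside the source block. The piece extends at most $L-1$ blocks from its source, in direction $\eta$.

On the support of $p$ we have $|s_x|\le13/\sigma$. By (10) and $\sum p=0$,
$$|c_0|\le\frac{1092}\sigma,\qquad|c_j|\le\frac{624}{\sigma j^2}\ \ (j\ge1). \tag{11}$$
These bounds sum to less than $0.031$.

Let $I$ be the real interval spanned by the blocks from the source to the last node. For smooth $\varphi$, the Lagrange remainder formula and (10) give
$$\Big|\sum_y\Pi(y)\varphi(y)\Big|\le6\cdot\frac{4\sigma^r(r-1)!^2}{r!}\sup_I|\varphi^{(r)}|\le24(\sigma r)^r\sup_I|\varphi^{(r)}|. \tag{12}$$

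### B.2 A Reversible Recurrence

Let $T\ge4L$ and $w_1,\dots,w_T\in[-1,1)^3$. Make each block $i=1,\dots,T+L$ the source of two pieces.

| Pair | Piece |
|---|---|
| First | forward with argument $w_i$ if $i\le T$; backward with argument $0$ if $i>T$ |
| Second | backward with argument $w_{i-L}$ if $i>L$; forward with argument $0$ if $i\le L$ |

Let $Y$ be the sum of all these pieces. It is supported on blocks $1,\dots,T+L$ and equals $\pm1$ on their pairs. On the soft positions of block $i$ it equals
$$Y_i=w_i+w_{i-L}+m_i,$$
where $w_j=0$ for $j\notin[1,T]$, and $m_i$ depends only on $w_{i-L+1},\dots,w_{i-1}$.

At most two terms of the form $-\mu/3$ contribute to a coordinate of $m_i$. Each of the four families in the table contributes at most one correction $c_j$ for each $j$. By (11),
$$\|m_i\|_\infty\le\tfrac23+4(0.031)<0.8 .$$

**Lemma 6.** *One can choose $T$ and $w_1,\dots,w_T$ so that, for $1\le i\le T+L$, every coordinate of $Y_i$ is within $\varepsilon$ of $1$ or $-1$.*

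*Proof.* Since $\|Y_i\|_\infty<2.8$ and $\varepsilon<0.2$, it is enough to bring each coordinate within $\varepsilon$ of an odd integer. Identify $[-1,1)$ with $\mathbb R/2\mathbb Z$.

*The two ends.* Satisfy the conditions for $i=1,\dots,2L$ exactly, by solving for $w_i$ in turn. Satisfy those for $i=T+L,\dots,T-L+1$ exactly, in that order, by solving for $w_{i-L}$. This fixes a start state $(w_{L+1},\dots,w_{2L})$ and a target state $(w_{T-2L+1},\dots,w_{T-L})$ in
$$\Omega=(\mathbb R^3/2\mathbb Z^3)^L .$$
Neither state depends on $T$.

*The middle.* For $2L<i\le T-L$, none of the boundary pieces reaches block $i$. So $m_i=m(w_{i-L+1},\dots,w_{i-1})$ for one fixed piecewise affine function $m$. Condition $i$ says that the state advances by one of the maps
$$F_\xi(x_1,\dots,x_L)=\big(x_2,\dots,x_L,\ \mathbf 1+\xi-x_1-m(x_2,\dots,x_L)\big),\qquad\xi\in[-\varepsilon,\varepsilon]^3 .$$
It remains to lead the start state to the target state by at least $L$ such steps. We then take $T$ to be $3L$ plus the number of steps.

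Each $F_\xi$ is a bijection, because $x_1$ can be recovered from the image. By Fubini's theorem it preserves Haar measure. (This is the familiar device for making second-order cellular automata reversible.)

Let $E$ be the set of states reachable from the start in at least $L$ steps. It is a countable union of semialgebraic sets, and so it is measurable. In the first $L$ steps, each new coordinate ranges over a cube of side $2\varepsilon$ determined by the earlier ones. So $E$ has positive measure.

Since $F_\xi E\subseteq E$, we have $F_\xi E=E$ up to a null set for every $\xi$. The map $F_\xi F_0^{-1}$ translates the last coordinate by $\xi$, and these translations generate all translations of that coordinate. So the indicator of $E$ agrees almost everywhere with a function of $x_1,\dots,x_{L-1}$.

Suppose the indicator agrees almost everywhere with $G(x_1,\dots,x_j)$, where $1\le j<L$. By invariance under $F_0$, it also agrees with $G(x_2,\dots,x_{j+1})$. The first expression does not involve $x_{j+1}$, so $G$ is almost everywhere independent of its last argument. By induction the indicator is almost everywhere constant, and $E$ has full measure.

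The states that reach the target in $L$ steps form a set of positive measure, by the same cube argument run backward. One of them lies in $E$, which gives the required path. $\square$

### B.3 The Game and the Opponent's Strategy

Round $Y$ to a sequence of signs on its $7(T+L)$ positions. Concatenate enough copies of this sequence to define $f(1),\dots,f(H)$ with $2H\ge k$. Put $f(0)=0$ and $f(-x)=-f(x)$, and extend with period $n=2H+1$. This is a cyclic game, and the number of copies can be arbitrarily large.

As a function on $\mathbb Z$, $f$ is uniformly within $\varepsilon$ of a sum $Y'$ of translated pieces and their negated reflections. Each real point lies in at most $4L$ of the intervals $I$ belonging to these pieces.

Let $k$ be large, and let $\nu$ be an integer with $\log k\le\nu\le\sqrt k+1$. Define
$$\phi(x)=\left(\frac{\sin(10x/k)}{10x/k}\right)^{2\nu},\qquad Z=\sum_{x\in\mathbb Z}\phi(x),\qquad q(y)=\frac1Z\sum_{x\equiv y\ (\mathrm{mod}\ n)}\phi(x).$$
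The function $\phi$ is entire of exponential type $\omega=20\nu/k\le1$, and $\|\phi\|_{L^1(\mathbb R)}\le k$. Bernstein's inequality [11] states that $\|g'\|_{L^1}\le\omega\|g\|_{L^1}$ for every integrable entire function $g$ of exponential type at most $\omega$. Thus $\|\phi^{(j)}\|_{L^1}\le k\omega^j$.

We now choose $r=\lfloor1/(e\sigma\omega)\rfloor$, which is of order $k/\nu$. On an interval of length at least $1$, we have $\sup_I|g|\le\int_I(|g|+|g'|)$. Summing (12) over all pieces therefore gives, for every $x$,
$$\Big|\sum_yY'(y)\phi(x-y)\Big|\le24(\sigma r)^r\cdot4L\cdot2k\omega^r\le192Lk\,e^{-r}.$$
Since $Z\ge1$ and $k/\nu\ge\sqrt k/2$, every ordinary move earns at most
$$\beta:=(192Lk+1)e^{-r}\le\exp(-c'k/\nu) \tag{13}$$
against $q$, for an absolute constant $c'>0$ and all large $k$.

The tail of $\phi$ satisfies
$$\sum_{|x|>k/3}\phi(x)\le(0.09)^{\nu-1}\sum_{|x|>k/3}\frac{k^2}{100x^2}\le ke^{-2\nu}.$$
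In particular $Z\le k$. Let $K$ be a run of $k-1$ moves containing the residues of all integers $x$ with $|x|\le k/3$. Then $q(W)\le ke^{-2\nu}/Z$.

For part (a), take $\nu=\lceil\log k\rceil$ and $a=0$. Since $q(0)\ge1/Z$, Dynamite earns at most $(1/k-1)/Z\le-1/(2k)$ against $q$. Every optimal strategy of the holder therefore satisfies
$$0\le v\le\beta-\frac{p_d}{2k}.$$
So $p_d\le2k\beta$, and (1) and (13) give the claim.

For part (b), take $\nu=\lceil\sqrt k\rceil$ and let $a$ be the first move of $K$. Against $q$, Dynamite earns at most $q(W)\le ke^{-2\sqrt k}$, and each ordinary move earns at most $\beta$. By (13), $v\le\exp(-c\sqrt k)$. $\square$
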